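# EDEN Without the Remainder: Sharp Finite-Dimensional Guarantees for Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

EDEN (Vargaftik et al., 2022) compresses a $d$-dimensional vector without bias by rotating it, applying a scalar quantizer $Q$, and rescaling. Its main theorem bounds the normalized error by $v+O(\sqrt{\log d/d})$, where $v=1/\mathbb E[Q(z)^2]-1$ and $z$ is standard normal.

The hidden constant depends on $Q$. With $b$ bits per coordinate, the remainder outweighs $v$ until $d$ is of order at least $16^b$.

We prove the bound $(1+C/d)\,v$ for every admissible quantizer, with an absolute constant $C$, and show that the order $1/d$ is optimal. For the Lloyd–Max quantizers that EDEN uses by default, we remove the remainder altogether: the error is below $v$ for every $d$ when $b=1$, and for every $b$ when $d\ge64$. Finally, changing two scalars in the algorithm makes the error exactly $v$ for every admissible quantizer and every dimension.

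## 1. Introduction

Distributed Mean Estimation (DME) asks a receiver to average $n$ vectors in $\mathbb R^d$ that it sees only in compressed form. When the estimates are independent and unbiased, the error of their average falls like $1/n$. The central quantity is then the normalized mean squared error of one vector, called its *vNMSE*.

A random rotation makes this error independent of the input. Following Suresh et al. (2017), DRIVE (Vargaftik et al., 2021) combined a rotation with one-bit quantization, and EDEN (Vargaftik et al., 2022) extended this design to arbitrary budgets. Theorem 2.3 of the latter paper states that

$$
\mathit{vNMSE}\le v+O\Big(\sqrt{\tfrac{\log d}{d}}\Big),\qquad v=\frac1{\mathbb E[Q(z)^2]}-1,\quad z\sim\mathcal N(0,1).\tag{1}
$$

This bound identifies the limit as $d\to\infty$, but it says little at practical sizes. For eight bits and $d=10^6$, we have $v\approx4\cdot10^{-5}$, whereas $\sqrt{\ln d/d}\approx4\cdot10^{-3}$ even before the quantizer-dependent constant is included.

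To our knowledge, (1) is still the best bound of this form for EDEN. Ann et al. (2026) compare EDEN with RaBitQ (Gao & Long, 2024) and TurboQuant (Zandieh et al., 2025) through high-dimensional and high-rate approximations. Erez (2026) gives exact identities for each rotation and then passes to the limit.

The closest finite-dimensional results concern one bit. Vargaftik et al. (2021, Appendix A.4) obtain the bound $\pi/2-1$ for all $d$ after replacing the scale by a constant, and Ben-Basat et al. (2026) refine the analysis of that variant. Tian et al. (2026) estimate the mean of a related one-bit estimator to within $O(1/d)$. These results do not bound the error of EDEN's own scale or of larger budgets.

We improve (1) in three ways.

1. For EDEN with any admissible quantizer, the remainder is at most $Cv/d$, with $C$ absolute (Theorem 2.1). We also compute the exact coefficient of $1/d$, which can be positive (Theorem 2.2).
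2. A random gain, with a matching scale, gives error exactly $v$ for all admissible quantizers and dimensions, with the same message format and receiver (Theorem 2.3).
3. For unmodified EDEN with Lloyd–Max quantization, the remainder can be deleted whenever $b=1$ or $d\ge64$ (Theorem 3.1).

Like (1), these results assume a uniform rotation and an exactly represented scale. Appendix A discusses methods that change the rotation or the leading term.

## 2. EDEN in Finite Dimension

### 2.1 Preliminaries

Let $z\sim\mathcal N(0,1)$ have density $\varphi$. A finite or countable partition of $\mathbb R$ into intervals is *admissible* if it is symmetric about zero and any cell of the form $[-a,a]$ has $a<1$. Its quantizer $Q$ maps each point of a cell $I$ to $\mathbb E[z\mid z\in I]$, and acts on vectors coordinatewise. Put

$$
q=\mathbb E[Q(z)^2]=\mathbb E[zQ(z)],\qquad D=\mathbb E[(z-Q(z))^2]=1-q,\qquad v=D/q .
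$$

Given $x\ne0$ and a shared uniformly random orthogonal matrix $R$, EDEN produces

$$
\hat x=S\,R^TQ(\eta Rx),\qquad \eta=\frac{\sqrt d}{\|x\|},\qquad S=\frac{\|x\|^2}{\langle Rx,Q(\eta Rx)\rangle}.
$$

We call $\eta$ the *gain* and $S$ the *scale*. Theorem 2.1 of Vargaftik et al. (2022) shows that $\mathbb E\hat x=x$.

The vector $U=\eta Rx$ is uniform on the sphere of radius $\sqrt d$. Let $\theta$ be the angle between $U$ and $Q(U)$. Since $\hat x-x$ is orthogonal to $x$, EDEN's vNMSE is

$$
V_d:=\frac{\mathbb E\|\hat x-x\|^2}{\|x\|^2}=\mathbb E\tan^2\theta .
$$

For a function $f$, write $\bar f=\frac1d\sum_if(U_i)$. We denote the monic Hermite polynomials by $H_k$, so $H_2(u)=u^2-1$ and $H_4(u)=u^4-6u^2+3$. From here on, $C$ and all implied constants are absolute, and $C$ may change between occurrences.

### 2.2 A Relative Bound on the vNMSE

Our first bound stays proportional to $v$, however fine the partition is. Its proof is in Appendix B.

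**Theorem 2.1.** *For every admissible partition and every $d\ge1$,*

$$
V_d\le\Big(1+\frac Cd\Big)\,v .
$$

The proof weights each coordinate by its contribution to the Gaussian error. Large coordinates disturb the scale the most, but they are rarer on the sphere than under the Gaussian law. This deficit pays for the disturbance.

The next theorem, also proved in Appendix B, shows that the rate is optimal. Define

$$
f(u)=\frac{Q(u)^2}{q}-1,\qquad h(u)=\frac{uQ(u)}q-u^2,\qquad \Sigma(f,h)=\mathbb E[fh]-\tfrac12\mathbb E[fH_2]\,\mathbb E[hH_2],
$$

where functions inside these expectations are evaluated at $z$.

**Theorem 2.2.** *For every admissible partition, $V_d=v+\kappa/d+O(d^{-3/2})$, where*

$$
\kappa=\frac1q\Big(\tfrac14\mathbb E[(2h-f)H_4]-2\Sigma(f,h)+3\Sigma(h,h)\Big).
$$

*Some finite admissible partitions have $\kappa>0$.*

### 2.3 A Random Gain

By Theorem 2.2, a remainder-free bound for all partitions requires a change to the algorithm. It suffices to change the gain and the scale. The sender privately draws $\rho>0$ such that $\rho^2$ is chi-squared with $d+2$ degrees of freedom, and uses

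$$
\eta=\frac{\rho}{\|x\|},\qquad S=\frac{\|x\|}{q\rho}.\tag{2}
$$

**Theorem 2.3.** *With (2), for every admissible partition, every $d\ge1$ and every $x\neq0$, we have $\mathbb E\hat x=x$ and $\mathit{vNMSE}=v$.*

The two extra degrees of freedom cancel the factor $\rho^{-2}$ in both relevant moments, which leaves expectations over independent Gaussians (Appendix C). The idea of normalizing the scale only in expectation comes from the one-bit variant of Vargaftik et al. (2021).

## 3. Lloyd–Max Quantization

For an integer budget $b$, EDEN uses the $2^b$-level quantizer that minimizes $D$ (Max, 1960; Lloyd, 1982). For this quantizer, the algorithm needs no modification.

**Theorem 3.1.** *Let $Q$ be the Gaussian Lloyd–Max quantizer with $2^b$ levels.*

1. *If $b=1$, then $V_d<v=\pi/2-1$ for every $d\ge1$.*
2. *If $b\ge2$, then $V_d\le\big(1-\frac1{3d}\big)v$ for every $d\ge64$.*

Since $V_d\to v$, no smaller dimension-free bound is possible. The two parts are proved in Appendices D and E.

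Two effects of order $1/d$ compete in the theorem. Fluctuations of the scale raise the error, while the light tails of the sphere lower it. We show that the second effect is the larger one, uniformly in $b$.

**Example 1.** For $b=1$, we have $f=0$, $\mathbb E[hH_4]=-1$ and $\Sigma(h,h)=(\pi-3)/2$. Hence

$$
V_d=\frac\pi2-1-\frac{\pi(10-3\pi)}{4d}+O(d^{-3/2}).
$$

**Example 2.** For $b=2$ and every $d\ge64$, we have $V_d<0.134$. For $b=3$, the corresponding bound is $0.036$.

## 4. Heterogeneous Budgets and Packet Loss

### 4.1 Heterogeneous Budgets

Independent unbiased errors are uncorrelated. Thus, if sender $c$ has vNMSE at most $v_c$, then

$$
\mathbb E\Big\|\frac1n\sum_c(\hat x_c-x_c)\Big\|^2\le\frac1{n^2}\sum_cv_c\|x_c\|^2 .
$$

Theorems 2.3 and 3.1 allow each $v_c$ to be the Gaussian value of that sender's quantizer.

For $b<1$, EDEN keeps $bd$ random coordinates, multiplies them by $1/b$, and encodes them with one bit each. Sparsification multiplies the expected squared norm by $1/b$. So whenever $bd$ is a positive integer,

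$$
\mathit{vNMSE}=\frac{1+V_{bd}}b-1<\frac\pi{2b}-1 .
$$

### 4.2 Packet Loss

Suppose a fixed set of $pd$ rotated coordinates arrives, along with the scale. The receiver zeroes the other coordinates and multiplies by $1/p$. The estimate remains unbiased, as Vargaftik et al. (2022, §4.2) prove.

The coordinates are exchangeable, so $\mathbb E\|\hat x\|^2$ grows by exactly the factor $1/p$, and the vNMSE is $(1+V_d)/p-1$. Under Theorem 3.1 this is below $1/(pq)-1$. The $O(\sqrt{\log d/(dp^2)})$ term in their packet-loss bound can therefore be deleted as well.

## 5. Conclusions

EDEN's error exceeds its Gaussian limit by at most a factor $1+O(1/d)$, uniformly over admissible quantizers, and this order is sharp. Lloyd–Max quantization has no excess when $b=1$ or $d\ge64$, and a random gain removes the excess in all cases.

We have not settled whether unmodified EDEN satisfies $V_d\le v$ for $b\ge2$ and $2\le d<64$. Theorems 2.1 and 2.3 do apply in that range.

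## A. Other Compression Methods

Some recent work replaces the uniform rotation by a fast one. Ben-Basat et al. (2026) recover the one-bit guarantees with two randomized Hadamard transforms, up to additive $O(d^{-1/2})$ terms. Feng et al. (2026) obtain an unbiased quantizer from one transform and dithering. Other work lowers the leading term by quantizing blocks of coordinates jointly (Ann et al., 2026). Our results concern scalar quantization and leave the leading term of (1) unchanged.

## B. General Partitions

The theorems are proved in §B.1, using lemmas from §B.2.

For $k<d$, the density of $(U_1,\dots,U_k)$ relative to the standard Gaussian is $L_k(u_1^2+\dots+u_k^2)$, where $L_k(y)=0$ for $y\ge d$ and otherwise

$$
L_k(y)=\Big(\frac2d\Big)^{k/2}\frac{\Gamma(d/2)}{\Gamma((d-k)/2)}\Big(1-\frac yd\Big)^{(d-k-2)/2}e^{y/2}.
$$

### B.1 Proofs of the theorems

**Proof of Theorem 2.1.** Let $g(u)=Q(u)/q-u$, so that $h(u)=ug(u)$. Then $\mathbb Eg(z)^2=v$ and $\mathbb Ef(z)=\mathbb Eh(z)=0$. By Lemma B.1, $|f(u)|+|h(u)|\le C(1+u^2)$.

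Let $\Pi$ be the projection onto $U^\perp$. Since $Q(U)/q=U+g(U)$,

$$
\tan^2\theta=\frac{\|\Pi g(U)\|^2}{d\,(1+\bar h)^2},\qquad 1+\bar h=\frac{\langle U,Q(U)\rangle}{qd}\ge\frac2{5d},\tag{3}
$$

where the inequality is from Lemma B.1.

*Small dimensions.* Clearly $V_1=0$. For $2\le d<12$, use $\|\Pi g(U)\|\le\sum_i|g(U_i)|\sqrt{1-U_i^2/d}$. Since $L_1(y)(1-y/d)$ is bounded, (3) gives

$$
V_d\le C\,\mathbb E\big[g(z)^2L_1(z^2)(1-z^2/d)\big]\le Cv .
$$

This suffices for these $d$. Assume from now on that $d\ge12$.

*Expanding the denominator.* For $\beta\ge-1/2$,

$$
(1+\beta)^{-2}=1-2\beta+\beta^2\frac{3+2\beta}{(1+\beta)^2}\le1-2\beta+8\beta^2 .
$$

When $\bar h<-1/2$, (3) gives $(1+\bar h)^{-2}\le Cd^2\bar h^6$. We drop $\Pi$ and then use exchangeability and Lemma B.3:

$$
V_d\le\mathbb E\big[g(U_1)^2(1-2\bar h+8\bar h^2+Cd^2\bar h^6)\big]\le\mathbb E\big[g(U_1)^2(1-2\bar h)\big]+\frac{Cv}d .
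$$

*The main term.* The last expectation equals $\mathbb E[g(z)^2W(z)]$, where, with $y=u^2$,

$$
W(u)=L_1(y)\Big(1-\frac{2h(u)}d\Big)-2\Big(1-\frac1d\Big)\mathbb E\big[h(z)L_2(y+z^2)\big].
$$

It remains to show that $W\le1+C/d$ everywhere.

Let $\tau(y)=\min\{(1+y)/\sqrt d,\,1\}$. Lemma B.2(a) gives $(1+y)L_k(y)/d\le C\tau(y)/\sqrt d$ for $k\in\{1,4\}$. Differentiation gives

$$
L_2'(y)=\frac{(4-y)L_4(y)}{2(d-4)},
$$

so $|L_2'(y)|\le C\tau(y)/\sqrt d$. The function $\tau$ is nondecreasing, and $\tau(y+z^2)\le(1+z^2)\tau(y)$. Since $\mathbb Eh(z)=0$,

$$
\big|\mathbb E[h(z)L_2(y+z^2)]\big|=\big|\mathbb E[h(z)(L_2(y+z^2)-L_2(y))]\big|\le C\tau(y)/\sqrt d .
$$

Thus $W\le L_1+C\tau/\sqrt d$.

Finally, $(y-3)^2\ge(1+y)^2/2-16$, so Lemma B.2(a) yields $L_1\le(1+C/d)e^{-\tau^2/8}\le1+C/d-\tau^2/16$. Hence

$$
W\le1+\frac Cd-\frac{\tau^2}{16}+\frac{C\tau}{\sqrt d}.
$$

The maximum of the right side over $\tau$ is $1+O(1/d)$. ∎

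**Proof of Theorem 2.2.** By Lemma B.1, $v$ and $\kappa$ are bounded and $V_d\le d$, so we may assume $d\ge12$. Write

$$
q\sec^2\theta=\frac{1+\bar f}{(1+\bar h)^2}=1+\bar f-2\bar h-2\bar f\bar h+3\bar h^2+\mathcal E .
$$

If $\bar h\ge-1/2$, then $|\mathcal E|\le C(|\bar f|+|\bar h|)^3$. Otherwise $|\mathcal E|\le Cd\le Cd\,\bar h^6$, because $\bar f$ and $\bar h$ are bounded and $\sec^2\theta\le d$. Lemma B.3 with $g=1$ therefore gives $\mathbb E|\mathcal E|=O(d^{-3/2})$.

Lemma B.2(b) says that, up to its error term,

$$
L_1(u^2)=1-\frac{H_4(u)}{4d},\qquad L_2(u^2+w^2)=1-\frac{H_4(u)+H_4(w)+2H_2(u)H_2(w)}{4d}.
$$

Since $f$ and $h$ have Gaussian mean zero, it follows that

$$
\mathbb E\bar f=-\frac{\mathbb E[fH_4]}{4d}+O(d^{-2}),\qquad \mathbb E[\bar f\bar h]=\frac{\Sigma(f,h)}d+O(d^{-2}).
$$

The same holds with $h$ in place of $f$. Substituting proves the expansion.

For the last claim, cut the line at the points $\pm(1+j/N)$, for $-1\le j\le N^2$ and $N\ge2$. This partition is admissible. As $N\to\infty$, $Q(u)\to u\mathbf 1_{|u|>1}$ almost everywhere, and the expectations defining $\kappa$ converge by dominated convergence.

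In the limit $f=h+H_2$, so $\Sigma(f,h)=\Sigma(h,h)$. Moreover,

$$
\int_a^\infty u^2H_4(u)\varphi(u)\,du=(a^5-a^3)\varphi(a)
$$

vanishes at $a=1$, so $\mathbb E[hH_4]=\mathbb E[fH_4]=0$. Thus $\kappa\to\Sigma(h,h)/q$. This is positive by Cauchy–Schwarz, since $\mathbb EH_2^2=2$ and the limiting $h$ is not a multiple of $H_2$. ∎

### B.2 Proofs of the lemmas

**Lemma B.1.** *For every admissible partition, $|Q(u)|\le|u|+1$, $q\ge1/6$, $\langle U,Q(U)\rangle\ge2/5$, and $\sec^2\theta\le d$ almost surely.*

*Proof.* A cell with zero in its interior is symmetric and is mapped to zero. Every other cell lies in a half-line. Hence $uQ(u)\ge0$, and the first bound follows from $\mathbb E[z\mid z\ge a]\le a+1$ for $a\ge0$.

For $u\ge1$, admissibility gives $Q(u)\ge\mathbb E[z\mid0\le z\le1]>2/5$. Thus $q\ge\frac45\varphi(1)>1/6$. Some $|U_i|$ is at least $1$, which gives the third bound.

For the last bound, assume by symmetry that $U_1\ge\dots\ge U_d\ge0$. Both $U$ and $Q(U)$ are then nonnegative combinations of the unit vectors $k^{-1/2}(1,\dots,1,0,\dots,0)$ with $k$ ones. Any two of these vectors have inner product at least $d^{-1/2}$. The triangle inequality now gives $\langle U,Q(U)\rangle\ge d^{-1/2}\|U\|\|Q(U)\|$. ∎

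The next lemma is a density comparison in the manner of Diaconis & Freedman (1987). We keep its decaying factor, which the proof of Theorem 2.1 needs.

**Lemma B.2.** *Let $y\ge0$.*

*(a) If $d>k+2$, then $L_k(y)\le\sqrt{\frac d{d-k-2}}\,\exp\big(-\frac{(y-k-2)^2}{4d}\big)$.*

*(b) If $k\le2$ and $d\ge12$, then $L_k(y)=1-\frac{y^2-2(k+2)y+k(k+2)}{4d}+O\big(\frac{1+y^4}{d^2}\big)$.*

*Proof.* On $[0,d)$,

$$
(\ln L_k)'(y)=\frac{k+2-y}{2(d-y)}.
$$

Integrating from $k+2$ gives $L_k(y)\le L_k(k+2)e^{-(y-k-2)^2/(4d)}$. Write $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+B(x)}$, where the Stirling remainder $B$ is decreasing. Substitution gives

$$
L_k(k+2)=\sqrt{\tfrac d{d-k-2}}\;e^{B(d/2)-B((d-k-2)/2)},
$$

which proves (a).

For (b), Stirling's formula gives $\ln L_k(0)=-k(k+2)/(4d)+O(d^{-2})$. For $y\le\sqrt d$, integrate the derivative from $0$ and exponentiate. For $y>\sqrt d$, both $L_k(y)$ and the stated polynomial are $O(y^4/d^2)$. ∎

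**Lemma B.3.** *Let $d\ge12$, $\mathbb EF(z)=0$ and $|F(u)|\le C(1+u^2)$. For every measurable $g$ and $j\in\{1,2,3\}$,*

$$
\mathbb E\big[g(U_1)^2\bar F^{2j}\big]\le Cd^{-j}\,\mathbb Eg(z)^2 .
$$

*Proof.* Write $d\bar F=F(U_1)+T_1+T_2$, where each $T_i$ sums over at most $d/2$ of the other coordinates.

By Lemma B.2(a), the joint density of $U_1$ and the coordinates in $T_i$ is at most twice the Gaussian density. Under the Gaussian law the summands are independent and centered, with bounded sixth moments. Hence $\mathbb E[g(U_1)^2T_i^{2j}]\le Cd^j\,\mathbb Eg(z)^2$.

The term $F(U_1)$ satisfies the same bound, because $\sup_y(1+y)^{2j}L_1(y)\le Cd^j$. ∎

## C. The Random Gain

**Proof of Theorem 2.3.** By homogeneity, take $\|x\|=1$, and put $Z=\rho Rx$. Its direction is uniform, and its radius has density proportional to $r^{d+1}e^{-r^2/2}$. So for $G\sim\mathcal N(0,I_d)$ and every $F\ge0$,

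$$
\mathbb EF(Z)=\frac1d\,\mathbb E\big[\|G\|^2F(G)\big].
$$

Consequently,

$$
\mathbb E\|\hat x\|^2=\mathbb E\frac{\|Q(Z)\|^2}{q^2\|Z\|^2}=\frac{\mathbb E\|Q(G)\|^2}{q^2d}=\frac1q,\qquad
\mathbb E\langle\hat x,x\rangle=\mathbb E\frac{\langle Q(Z),Z\rangle}{q\|Z\|^2}=\frac{\mathbb E\langle Q(G),G\rangle}{qd}=1 .
$$

Let $O$ be an orthogonal matrix with $Ox=x$. Replacing $R$ by $RO$ preserves its law and sends $\hat x$ to $O^T\hat x$. Thus $\mathbb E\hat x$ is a multiple of $x$, and the second identity shows that it equals $x$. The error is then $1/q-1$. ∎

## D. One Bit per Coordinate

**Proof of Theorem 3.1, part 1.** Here $q=2/\pi$ and $\sec^2\theta=d\|U\|_2^2/\|U\|_1^2$. We have $V_1=0$. For $d=2$, the angle is uniform on $[0,\pi/4]$, so $V_2=4/\pi-1<v$.

Let $d\ge3$ and $G\sim\mathcal N(0,I_d)$. Define

$$
\lambda(t)=\frac{\varphi(t)}{\mathbb P(z>t)},\qquad s(t)=\ln\frac{\lambda(t)}{\sqrt q}.
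$$

Then $\mathbb Ee^{-t|z|}=e^{-s(t)}$, and $s$ increases from $0$ to $\infty$ on $t\ge0$.

The radius and direction of $G$ are independent, and $\mathbb E\|G\|_2^{-2}=1/(d-2)$. Writing $t(s)$ for the inverse function, we get

$$
\frac{1+V_d}{d(d-2)}=\mathbb E\|G\|_1^{-2}=\int_0^\infty te^{-d\,s(t)}\,\mathrm dt=\frac d2\int_0^\infty t(s)^2e^{-sd}\,\mathrm ds .
$$

By Lemma D.1, this is strictly less than

$$
\frac d{4q}\Big(\frac1{d-2}-\frac1d-\frac2{d^2}\Big)=\frac1{q\,d(d-2)}.
$$

Hence $1+V_d<1/q$. ∎

**Lemma D.1.** *For $t>0$, we have $2qt^2<e^{2s(t)}-1-2s(t)$.*

*Proof.* Put $c=2q^2<1$ and $F(t)=(\lambda-t)(\lambda^2-q)-ct$. Since $\lambda'=\lambda(\lambda-t)$, the right side minus the left side has derivative $2F/q$, and it vanishes at $0$.

Near zero, $F(t)=q^{3/2}(5q-3)t^2+O(t^3)$, and $5q>3$. At infinity, $\lambda-t\sim1/t$, so $F(t)\sim(1-c)t$. Thus $F$ is positive near both ends of $(0,\infty)$, and it suffices to show that it is never negative.

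Let $k=\lambda^2-q$, which is positive and increasing for $t>0$. At a positive zero of $F$ we have $\lambda-t=c\lambda/(k+c)$. Substituting this into

$$
F'=(\lambda(\lambda-t)-1)k+2\lambda^2(\lambda-t)^2-c
$$

gives

$$
(k+c)^2F'=k\big[(c-1)k^2+c(q+3c-3)k+c^2(5q-3)\big].
$$

The bracket changes sign exactly once on $k>0$, from positive to negative.

Suppose $(t_1,t_2)$ is a maximal interval on which $F<0$. Then $F'(t_1)\le0$, so the sign pattern forces $F'(t_2)<0$. But $F$ returns to zero from below at $t_2$, so $F'(t_2)\ge0$, a contradiction. ∎

## E. Two or More Bits per Coordinate

Let $K=2^b\ge4$, and let $c_1<\dots<c_K$ be the levels. Each level is the centroid of its cell, the thresholds are the midpoints $t_j=(c_j+c_{j+1})/2$, and $0$ is a threshold. Put $\alpha_j=(c_{j+1}-c_j)/2$ and $\Delta(u)=u-Q(u)$. The distortion $D$ decreases with $b$, so $D\le0.118$.

We use the error-weighted expectation $\tilde{\mathbb E}F=\mathbb E[\Delta(z)^2F(z)]/D$. With $\xi=z^2-3$, define

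$$
\mu=\tilde{\mathbb E}\xi^2,\quad\nu=\tilde{\mathbb E}\xi^3,\quad\zeta=\tilde{\mathbb E}[z\Delta],\quad\varepsilon=\tilde{\mathbb E}\Delta^2,\quad\sigma=\frac{\varepsilon-3D}q,\quad\gamma=\frac{0.9\mu-0.0225\nu}4-1.58 .
$$

On the sphere, let $A=\|U-Q(U)\|^2/d$, $m=\mathbb EA$, $p=1-m$ and $s^2=\operatorname{Var}A$.

### E.1 Proof of the theorem

**Proof of Theorem 3.1, part 2.** Let $d\ge64$. We use four facts from §E.2.

1. By Lemma E.2, $m\le(1-\gamma/d)D$.
2. By Lemma E.3, $s^2\le1.073\,\sigma qD/d$, and $\sigma\ge0$.
3. By Lemma E.4, if $m\le0.118$, then $1+V_d\le1/p+1.26\,s^2/p^3$.
4. By Lemma E.6, $\gamma-1.36\,\sigma\ge1/3$.

In particular $\gamma>0$, so $m\le D$ and $q\le p\le1$. Therefore

$$
v-V_d\ge\frac{D-m}{pq}-\frac{1.26\,s^2}{p^3}\ge\frac{(\gamma-1.36\,\sigma)D}{d\,pq}\ge\frac v{3d}.\qquad∎
$$

### E.2 Proofs of the lemmas

In the high-rate limit of Panter & Dite (1951), the error-weighted law is $\mathcal N(0,3)$ and all cells contribute equally to $D$. Lemmas E.1 and E.5 provide versions of these facts at finite rate.

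**Lemma E.1.** *We have $\tilde{\mathbb E}z^2=3$, $\mu=18-6\zeta+2\varepsilon$, $\varepsilon\le\zeta$ and $\nu\le6\mu+108$. Moreover,*

$$
\zeta=3-\frac2D\sum_j\alpha_j^3\varphi(t_j),\qquad
\mu=6-\frac4D\sum_j\alpha_j\varphi(t_j)H_2(t_j),\qquad
\nu=6\mu-12-\frac4D\sum_j\alpha_j\varphi(t_j)H_4(t_j).\tag{4}
$$

*Proof.* By the midpoint condition, $\Delta^2$ is continuous, with derivative $2\Delta$ inside each cell. By the centroid condition, $\mathbb E[\Delta Q^k]=0$. Gaussian integration by parts therefore gives

$$
\mathbb E[\Delta^2z^{k+1}]=k\,\mathbb E[\Delta^2z^{k-1}]+2\,\mathbb E[\Delta(z^k-Q^k)].
$$

Taking $k=1,3,5$ yields $\tilde{\mathbb E}z^2=3$, $\tilde{\mathbb E}z^4=27-6\zeta+2\varepsilon$, and

$$
\tilde{\mathbb E}z^6=15\,\tilde{\mathbb E}z^4-\frac2D\,\mathbb E\big[10Q^3\Delta^3+20Q^2\Delta^4+15Q\Delta^5+4\Delta^6\big].
$$

Conditioned on a positive cell, $\Delta$ has mean zero and a density $\psi$ that is nonincreasing on its support. Let $-\alpha$ be the left end of that support. Then $\psi(x)-\psi(-x)$ is nonpositive on $(0,\alpha)$ and nonnegative beyond $\alpha$. So the conditional moment of order $2i+1$ is

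$$
\int_0^\infty x\,(x^{2i}-\alpha^{2i})(\psi(x)-\psi(-x))\,dx\ge0 .
$$

By symmetry, $\mathbb E[Q\Delta^3]$, $\mathbb E[Q^3\Delta^3]$ and $\mathbb E[Q\Delta^5]$ are all nonnegative. This gives $\varepsilon\le\zeta$ and $\tilde{\mathbb E}z^6\le15\,\tilde{\mathbb E}z^4$. The claims on $\mu$ and $\nu$ follow from $\mu=\tilde{\mathbb E}z^4-9$ and $\nu=\tilde{\mathbb E}z^6-9\,\tilde{\mathbb E}z^4+54$.

For (4), the distributional derivatives are

$$
(\Delta^3)'=3\Delta^2-2\sum_j\alpha_j^3\delta_{t_j},\qquad(\Delta^2)''=2-4\sum_j\alpha_j\delta_{t_j}.
$$

Integrate the first against $\varphi$, and the second against $H_2\varphi$ and $H_4\varphi$. Then use $(H_k\varphi)''=H_{k+2}\varphi$, $H_4=\xi^2-6$ and $H_6=\xi^3-6\xi^2-18\xi+12$. ∎

**Lemma E.2.** *If $d\ge64$ and $\gamma\ge0$, then $m\le(1-\gamma/d)D$.*

*Proof.* Put $t=\xi/16\ge-3/16$ and $x=\xi^2/(4d)\le t^2$. Then

$$
\frac{1-e^{-x}}x\ge\frac{1-e^{-t^2}}{t^2}\ge\frac{2+t^2}{2+2t^2+t^4}\ge0.9-0.36t .
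$$

The first step is monotonicity, and the second uses $e^{t^2}\ge1+t^2+t^4/2$. For the third, the polynomial $(2+t^2)-(0.9-0.36t)(2+2t^2+t^4)$ equals

$$
(t-1.5)^2\big[0.18t^2(2t+1)+(0.45t+0.085)\big]+\big[0.06t^2-0.0375t+0.00875\big].
$$

The first bracket is positive for $t\ge-3/16$, and the second has negative discriminant.

Multiplying by $x$ and averaging gives $\tilde{\mathbb E}e^{-\xi^2/(4d)}\le1-(\gamma+1.58)/d$. Also $\sqrt{d/(d-3)}\le1+1.58/d$. By Lemma B.2(a),

$$
\frac mD=\tilde{\mathbb E}L_1(z^2)\le\Big(1+\frac{1.58}d\Big)\Big(1-\frac{\gamma+1.58}d\Big)\le1-\frac\gamma d.\qquad∎
$$

**Lemma E.3.** *If $d\ge64$, then $s^2\le1.073\,\sigma qD/d$. Also, $\sigma\ge0$.*

*Proof.* We use the spectrum of the operator $F\mapsto\mathbb E[F(U_2)\mid U_1=u]$, computed by Carlen et al. (2003), and recall the argument.

The operator is self-adjoint and annihilates odd functions. It maps $u^{2j}$ to $M_j(d-u^2)^j$, where $M_j$ is the $2j$-th moment of a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The orthogonal polynomials therefore diagonalize it, with eigenvalues $0$ and $(-1)^jM_j$. On centered functions, the largest eigenvalue is $M_2=3/(d^2-1)$. Hence

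$$
\operatorname{Var}\bar F\le\frac1d\Big(1+\frac3{d+1}\Big)\mathbb EF(U_1)^2 .
$$

Take $F(u)=\Delta(u)^2-Du^2$, so that $\bar F=A-D$. Lemma E.1 gives $\mathbb EF(z)^2=\varepsilon D-3D^2=\sigma qD$, so $\sigma\ge0$. Finally, $L_1\le1.025$ by Lemma B.2(a), and $\frac{68}{65}\cdot1.025<1.073$. ∎

The next proof uses two known ideas. Symmetry improves a Poincaré inequality (see Barthe & Cordero-Erausquin, 2013), and a Poincaré inequality applied to powers controls moments (Aida & Stroock, 1994).

**Lemma E.4.** *If $d\ge64$ and $m\le0.118$, then $1+V_d\le1/p+1.26\,s^2/p^3$.*

*Proof.* Put $Y=A-m$ and $w=Y/p$. We first show that

$$
\sec^2\theta\le\frac1p\sum_{j=0}^5w^j+d\,w^6 .\tag{5}
$$

The distance from $U$ to the line through $Q(U)$ is at most $\|U-Q(U)\|$, so $\cos^2\theta\ge1-A=p(1-w)$. If $p(1-w)\ge1/d$, then (5) follows by expanding $1/(1-w)$ with remainder $w^6/(1-w)$. Otherwise $w>w_0:=1-1/(pd)>0$. The right side of (5) then exceeds its value $d$ at $w_0$, and Lemma B.1 applies.

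Next we bound the moments of $Y$. No nonzero spherical harmonic of degree $1$, $2$ or $3$ is invariant under all signed permutations. The Laplacian eigenvalue in degree $4$ is $4(d+2)$. So every invariant Lipschitz function $F$ on the unit sphere satisfies

$$
\operatorname{Var}F\le\frac{\mathbb E\|\nabla F\|^2}{4(d+2)}.
$$

As a function of $U/\sqrt d$, the quantity $A$ is the squared distance to an invariant set, so $\|\nabla A\|^2\le4A$. Thus

$$
(d+2)\operatorname{Var}(Y^k)\le k^2\,\mathbb E\big[Y^{2k-2}(m+Y)\big].\tag{6}
$$

We may assume $s>0$. Let $r_1^2=\mathbb EY^4/\mathbb EY^2$ and $r_2^2=\mathbb EY^6/\mathbb EY^4$. Cauchy–Schwarz gives $\mathbb E|Y|^3\le s^2r_1$ and $\mathbb E|Y|^5\le s^2r_1^2r_2$. Taking $k=1,2,3$ in (6) now yields

$$
(d+2)s^2\le m,\qquad(d+2)r_1^2\le5m+4r_1,\qquad(d+2)r_2^2\le10m+9r_2 .
$$

It follows that $r_1\le0.13$, $r_2\le0.22$ and $d\,r_1^2\le1.11$. Taking expectations in (5) and using $p\ge0.882$,

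$$
1+V_d\le\frac1p+\frac{s^2}{p^3}\Big(1+\frac{r_1}p+\frac{r_1^2}{p^2}+\frac{r_1^2r_2}{p^3}+\frac{d\,r_1^2r_2^2}{p^3}\Big)\le\frac1p+\frac{1.26\,s^2}{p^3}.\qquad∎
$$

**Lemma E.5.** *If $K\ge32$, then $\zeta<0.4$.*

*Proof.* Let $J_j=\alpha_j^3\varphi(t_j)$. We bound $D$ in terms of $\sum_jJ_j$ in three steps.

*The $J_j$ decrease away from zero.* Consider a cell $[t_j,t_{j+1}]$ with $t_j\ge0$, midpoint $a$ and half-length $\ell$. Put $r=a\ell$. Its centroid is $a-\delta$, where

$$
\delta=\frac{\int_0^\ell x\sinh(ax)e^{-x^2/2}dx}{\int_0^\ell\cosh(ax)e^{-x^2/2}dx}\le\ell\Big(\coth r-\frac1r\Big)\le\ell\tanh\frac r3 .
$$

The first inequality holds because $\delta$ is a weighted average of the increasing function $x\tanh(ax)$, and deleting the decreasing weight $e^{-x^2/2}$ raises this average. For the second, put $y=2r/3$. Then

$$
\coth r-\tanh\frac r3=\frac2{2\sinh y+\tanh y}\le\frac2{3y}=\frac1r,
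$$

since $2\cosh y+\cosh^{-2}y\ge3$. Consequently

$$
\Big(\frac{\alpha_{j+1}}{\alpha_j}\Big)^3=\Big(\frac{\ell+\delta}{\ell-\delta}\Big)^3\le e^{2r}=\frac{\varphi(t_j)}{\varphi(t_{j+1})}.
$$

So $J_{j+1}\le J_j$. By symmetry, $J_{K-1}\le\sum_jJ_j/(K-1)$.

*The error between consecutive levels.* For $t>0$, the Gaussian mean excess $\mathbb E[z-t\mid z>t]$ is decreasing and at most $1/t$. Hence $|t_j|\alpha_j\le1$, and

$$
\int_{c_j}^{c_{j+1}}\Delta^2\varphi\le2\varphi(t_j)\int_0^{\alpha_j}(\alpha_j-x)^2\cosh(x/\alpha_j)\,dx=4(\sinh1-1)J_j\le0.701J_j .
$$

*The error beyond the last level.* Write $c=c_K$, $t=t_{K-1}$ and $\alpha=c-t$. The mean excess is at most $\alpha$ beyond $t$. Using this and then the centroid condition,

$$
\mathbb E(z-c)_+^2=2\int_c^\infty\mathbb E(z-r)_+\,dr\le2\alpha\,\mathbb E(z-c)_+=2\alpha\int_t^c(c-u)\varphi(u)\,du\le J_{K-1}.
$$

Together, these give $D\le(0.701+2/31)\sum_jJ_j$. By (4), $\zeta<0.39$. ∎

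**Lemma E.6.** *For every $b\ge2$, we have $\gamma-1.36\,\sigma\ge1/3$.*

*Proof.* For $b\le4$, we evaluate the finite sums (4) at the levels and distortions tabulated by Max (1960). We obtain $\sigma$ from $\varepsilon=(\mu-18+6\zeta)/2$. The bounds used below leave room for the rounding of the table.

| $b$ | positive levels | $D$ | $\zeta$ | $\mu$ | $\nu$ | $\sigma$ |
|---|---|---|---|---|---|---|
| 2 | 0.4528, 1.510 | 0.1175 | 1.13 | 12.47 | 60.8 | 0.31 |
| 3 | 0.2451, 0.7560, 1.344, 2.152 | 0.0345 | 0.64 | 14.7 | 96 | 0.17 |
| 4 | 0.1284, 0.3881, 0.6568, 0.9424, 1.256, 1.618, 2.069, 2.733 | 0.00950 | 0.35 | – | – | – |

For $b=2$, the bounds $\mu\ge12.4$, $\nu\le62$ and $\sigma\le0.35$ give $\gamma-1.36\sigma\ge0.38$.

For $b=3$, the bounds $\mu\ge14.3$, $\nu\le100$ and $\sigma\le0.5$ give $\gamma-1.36\sigma\ge0.39$.

For $b\ge4$, the table and Lemma E.5 give $\zeta\le0.4$. By Lemma E.1, we then have $\varepsilon\le0.4$, $\mu\ge15.6+2\varepsilon$ and $\nu\le6\mu+108$. Also $\sigma\le\varepsilon$, because $\varepsilon\le3$. Therefore

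$$
\gamma-1.36\,\sigma\ge\frac{0.765\mu-2.43}4-1.58-1.36\,\varepsilon\ge0.796-0.9775\,\varepsilon>0.4 .\qquad∎
$$
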